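# A SHORT PROOF OF THE BEST-RESPONSE THRESHOLD FOR HEDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why do best responses settle near a boundary equilibrium for some learning rates and keep changing for others? The paper *Best Response Convergence* shows that, under Hedge with learning rates $t^{-\alpha_A}$ and $t^{-\alpha_B}$, play in a $k$-boundary game always converges, while the best response changes behavior at $5\alpha_A+2\alpha_B=3$. We give a short, self-contained proof of the full theorem. Convergence and stability both follow from one energy identity. For switching, two applications of the mean value theorem show that a fixed best response traps the cumulative payoffs in a box. Below the threshold the volume of this box vanishes, whereas the dynamics preserve volume. The proof also decides the equality case, which the original leaves open: there the best response is stable.

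## 1 INTRODUCTION

A learner can converge to a pure action even though another action keeps becoming more profitable. The paper *Best Response Convergence* [1] studies this phenomenon at *boundary equilibria*, where the limiting action ties with $k$ alternatives. Its basic example is the game

| | $B_0$ | $B_1$ |
|---|---|---|
| $A_0$ | $(1,0)$ | $(0,0)$ |
| $A_1$ | $(0,1)$ | $(2,0)$ |

If both players run Hedge with learning rate $t^{-\alpha}$, then $\Pr(A_0)\to1$ and $\Pr(B_1)\to1/3$, where player A is indifferent. The main theorem of [1], its Theorem 3, shows that $A_0$ eventually stays best when $\alpha>3/7$. When $\alpha<3/7$, almost every trajectory switches forever. The theorem also covers unequal exponents and any fixed $k$.

**The original argument.** The proof in [1] uses three energy estimates and two reference paths. To establish switching, it rescales time and both coordinates, extracts a limiting linear oscillator by compactness, and diagonalizes that oscillator before applying a volume argument. We know of no other proof.

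**Contributions.** We prove the same theorem with less machinery and without using any result of [1].

*Switching without an oscillator.* If $A_0$ stays best, its cumulative advantage over each alternative is monotone. Together with convergence, this confines the state to a box of volume $t^{k(5\alpha_A+2\alpha_B-3)/2+o(1)}$ (Lemma 4). The threshold is where this exponent changes sign. No analysis of the oscillations is needed.

*One reference path and one energy identity.* We choose the reference path accurately at the outset (Lemma 1). One identity then gives convergence (Lemma 2) and, after adding a cross term, the sharp stability estimate (Lemma 3). This removes the separate local analysis in [1]. Scalar inequalities for $e^z-1-z$ replace its Hessian estimates.

*The equality case.* The stability argument also applies when $5\alpha_A+2\alpha_B=3$. In particular, the common exponent $3/7$ is stable.

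## 2 RELATED WORK

**Best responses at boundary equilibria.** The model and the theorem, apart from the equality case, are due to [1]. We also take several ideas from its proof: comparison with a corrected reference path, weighted relative entropies with a cross term, and the use of volume to exclude a fixed best response. Our $P+Q$ below is its energy $\mathcal E_1$, centered on a different reference. Its Lemma 2 uses monotonicity on short intervals to show that the deviations tend to zero, in preparation for the oscillator argument. Our observation is that a quantitative form of that step improves on itself, and that iterating it reaches the sharp exponents.

**Regularized learning.** Kwon and Mertikopoulos [7] study continuous-time learning with variable rates. Relative entropy and its generalization, the Fenchel coupling, are standard energies for such dynamics [9]. Hamiltonian structure and volume in the space of cumulative payoffs are used in [2, 4, 5, 10].

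**Energy and Tauberian methods.** Adding a product of position and velocity to an energy is a classical device for damped oscillators; see, for example, [6]. Bounding a derivative by difference quotients over a well-chosen window underlies Landau's inequality [8] and the monotone density theorem [3]. We prove the estimates of these kinds that we need.

## 3 MODEL AND ENTROPY ESTIMATES

**Definition 1** ($k$-boundary game [1])**.** The parameters are an integer $k\ge1$ and reals $c_A,c_B>0$ and $0<\bar q<1/(k+1)$. The actions are $A_0,\dots,A_k$ and $B_0,\dots,B_k$. For $i\ge1$ and $j\ge0$, the payoffs are
$$u_A(A_0,B_j)\doteq c_A\bar q,\quad u_A(A_i,B_j)\doteq c_A\mathbf 1\{i=j\},\quad u_B(B_j,A_0)\doteq0,\quad u_B(B_j,A_i)\doteq c_B\mathbf 1\{i\ne j\}.$$

**Hedge.** Let $y_j$ and $q_j$ be the probabilities of $A_j$ and $B_j$ at time $t\ge1$. For $1\le i\le k$, let $X_i$ be the cumulative payoff of $A_0$ minus that of $A_i$, including the initial utilities. Define $H_i$ in the same way for player B. Then
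$$\frac{\mathrm dX_i}{\mathrm dt}=c_A(\bar q-q_i),\qquad \frac{\mathrm dH_i}{\mathrm dt}=c_By_i. \tag{1}$$
The first right-hand side is the current advantage of $A_0$ over $A_i$. Thus $A_0$ is a current best response exactly when $q_i\le\bar q$ for all $i\ge1$.

We abbreviate $a\doteq\alpha_A$, $b\doteq\alpha_B$ and $h\doteq1-a$, where $a,b\in(0,1)$. Hedge forms the *scores* $s\doteq t^{-a}X$ and $r\doteq t^{-b}H$ and responds with
$$y_i=y_0e^{-s_i},\qquad q_i=q_0e^{-r_i}\qquad(1\le i\le k), \tag{2}$$
where $y_0$ and $q_0$ normalize the distributions. The vector field in (1) is smooth and bounded, so every initialization has a unique global trajectory.

**Relative entropy.** For $0<p<1/(k+1)$, put $\Lambda(p)\doteq\log(1/p-k)>0$. The response to the scores $\Lambda(p)\mathbf 1$ is $(p_0,\dots,p_k)\doteq(1-kp,p,\dots,p)$. For $w\in\mathbb R^k$, let $(\pi_0,\dots,\pi_k)$ be the response to $\Lambda(p)\mathbf 1+w$. We define
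$$K(p,w)\doteq\sum_{j=0}^kp_j\log\frac{p_j}{\pi_j},\qquad K_0(p,w)\doteq K-p\,\partial_pK.$$
The derivative $\partial_p$ is taken at fixed $w$, and $\nabla K$ denotes the gradient in $w$.

**Proposition 1.** *The following hold for $1\le i\le k$, with constants depending only on $k$.*

*(a) $(\nabla K)_i=p-\pi_i$ and $(\pi_i-p)^2\le2(\pi_i+p)K$.*

*(b) $0\le K_0\le K/p_0$ and $K_0\le C(p+1-\pi_0)K/\pi_0$.*

*(c) $|\log(\pi_i/p)|\le2\|w\|$ and $\|w\|\le C\big(\sqrt{K/p}+K/p\big)$.*

*(d) $w^\top\nabla K\ge K$. If $\|w\|\le1$, then $w^\top\nabla K=(2+O(\|w\|))K$.*

Appendix A gives the proof.

## 4 RESULTS

Both players use Hedge in a $k$-boundary game, with exponents $a,b\in(0,1)$ and finite initial utilities. "Almost every" refers to Lebesgue measure on those utilities.

**Theorem 1.** *For every initialization, $y_0\to1$ and $q_i\to\bar q$ for $1\le i\le k$. Moreover:*

*(i) If $5a+2b\ge3$, then for every initialization $A_0$ is the unique best response at all large times.*

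*(ii) If $5a+2b<3$, then for almost every initialization no action of player A is a best response at all large times. Hence the best response switches infinitely often.*

This is Theorem 3 of [1] with equality added in (i). Appendix B contains the proof. We first indicate how the threshold arises on each side.

**Stability.** Along the reference path, $A_0$ leads by a margin of order $t^{-h}\log t$. It therefore suffices to bring the error in $q$ down to $O(t^{-h})$, which follows if our energy is $O(t^{-h})$. We choose the cross term so that B's share of the energy dissipates at rate exactly $h$ in logarithmic time. Player A's share then dissipates at rate $2(2a+b-1)$, and this is at least $h$ precisely when $5a+2b\ge3$.

**Switching.** Suppose that $A_0$ stays best, and ignore logarithmic factors. By monotonicity of $X$, an error $\delta^2$ in $r$ allows an error of at most $\delta$ in $s$. An error $\delta$ in $s$ in turn allows an error of at most $\delta t^{-h/2}$ in $r$. Iteration drives $\delta$ to $t^{-h/2}$. Each pair $(X_i,H_i)$ then lies in a rectangle of area about
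$$t^{a-h/2}\cdot t^{b-h}=t^{(5a+2b-3)/2}.$$
If this area vanishes, a volume-preserving flow can keep only a null set of trajectories inside.

## 5 CONCLUSION

The Hedge threshold follows from an energy identity on one side and from monotonicity and volume on the other. With the equality case included, Theorem 1 classifies every pair of exponents in $(0,1)^2$. We do not reprove the payoff-gap rates or the results for other regularizers in [1], which its finer analysis also yields.

**Use of artificial intelligence.** A language model produced this note. The proofs have not been machine-checked, and no claim rests on simulation.

## A ENTROPY ESTIMATES

**Scalar inequalities.** The function $\phi(z)\doteq e^z-1-z\ge0$ satisfies
$$(e^{z/2}-1)^2\le\phi(z)\le e^{-z}(e^z-1)^2,\qquad |z|\le C\big(\sqrt{\phi(z)}+\phi(z)\big). \tag{3}$$
The gaps in the first two inequalities are $2\phi(z/2)$ and $\phi(-z)$. The third holds because $\phi$ is quadratic near zero and grows at least linearly away from it.

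*Proof of Proposition 1.* Put $Z\doteq1+p\sum_{i\ge1}(e^{-w_i}-1)$ and $z_j\doteq\log(\pi_j/p_j)$. Then $z_0=-\log Z$ and $w_i=z_0-z_i$. Since $\sum_{j\ge0}p_je^{z_j}=1$,
$$K=\log Z+p\sum_{i\ge1}w_i=\sum_{j\ge0}p_j\phi(z_j). \tag{4}$$

(a) The first form of $K$ gives the gradient. The second form and (3) give $K\ge(\sqrt{\pi_i}-\sqrt p)^2$. Multiply this by $(\sqrt{\pi_i}+\sqrt p)^2\le2(\pi_i+p)$.

(b) The first form gives $p\,\partial_pK=1-1/Z+p\sum_iw_i=K-\phi(z_0)$. Hence $K_0=\phi(z_0)\in[0,K/p_0]$. By (3),
$$K_0\le\frac{(\pi_0-p_0)^2}{p_0\pi_0}\le\frac{k}{p_0\pi_0}\sum_{i\ge1}(\pi_i-p)^2.$$
Now apply (a) and $p_0\ge1/(k+1)$.

(c) The number $Z$ is a weighted average of $1,e^{-w_1},\dots,e^{-w_k}$. Thus $|z_0|\le\|w\|$ and $|z_i|\le2\|w\|$. Since $p_0\ge p$, Equation 4 gives $\phi(z_j)\le K/p$ for all $j\ge0$. The bound on $w_i=z_0-z_i$ follows from (3).

(d) Since $\sum_{j\ge0}(p_j-\pi_j)=0$,
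$$w^\top\nabla K=\sum_{j\ge0}(z_0-z_j)(p_j-\pi_j)=\sum_{j\ge0}p_jz_j(e^{z_j}-1).$$
Compare this with (4) term by term. Convexity gives $z(e^z-1)\ge\phi(z)$, and Taylor's theorem gives $z(e^z-1)=(2+O(|z|))\phi(z)$ for $|z|\le2$. □

## B BEST-RESPONSE THRESHOLD PROOFS

**Proof Overview.**

1. **We construct a nearly exact symmetric solution** (Lemma 1).
2. **We differentiate one energy**, which gives convergence (Lemma 2).
3. **We add a cross term**, which gives stability (Lemma 3).
4. **We trap every trajectory on which $A_0$ stays best in a box** (Lemma 4), and compare volumes. This step does not use Step 3.

**Conventions.** Primes denote derivatives in $\tau\doteq\log t$, so $f'=t\,\mathrm df/\mathrm dt$. Sums run from $1$ to $k$. Estimates are for large $t$, and constants may depend on the parameters and the trajectory.

The symbol $\varepsilon$ stands for any function, of either sign, that is $O(t^{-c})$ for some $c>0$. It may differ between occurrences; for example, $\tau\varepsilon=\varepsilon$. Such functions are integrable in $\tau$, so integrating $(\log F)'$ shows that
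$$F>0\ \text{ and }\ F'\le(\kappa+\varepsilon)F\quad\Longrightarrow\quad F=O(t^\kappa). \tag{5}$$
In terms of scores, Equation 1 reads
$$s_i'+as_i=c_At^h(\bar q-q_i),\qquad r_i'+br_i=c_Bt^{1-b}y_i. \tag{6}$$

**The Reference Path.** Put $r_\star\doteq\Lambda(\bar q)>0$. Our reference solves the first equation in (6) exactly and the second up to a small residual $\rho$.

**Lemma 1.** *There are smooth functions $\hat y,\hat q$ with values in $(0,1/(k+1))$, defined for large $t$ and independent of the initialization, such that $\bar s\doteq\Lambda(\hat y)$ and $\bar r\doteq\Lambda(\hat q)$ satisfy*
$$\bar s'+a\bar s=c_At^h(\bar q-\hat q)=a(1-b)\tau+O(1),\qquad \rho\doteq c_Bt^{1-b}\hat y-\bar r'-b\bar r=\varepsilon t^{-h}, \tag{7}$$
$$c_Bt^{1-b}\hat y=br_\star+\varepsilon,\qquad \hat y'/\hat y=b-1+\varepsilon,\qquad \bar s'=1-b+\varepsilon,\qquad \hat q'/\hat q=\varepsilon. \tag{8}$$

*Proof.* Let $m$ be an affine function of $\tau$, to be chosen below, and set
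$$\hat y\doteq\frac{br_\star}{c_B}\,t^{b-1}(1+t^{-h}m).$$
Then $\bar s=(1-b)\tau+\log\frac{c_B}{br_\star}+\zeta$, where $\zeta\doteq\log(1-k\hat y)-\log(1+t^{-h}m)$. Each of $\zeta,\zeta',\zeta''$ is $\varepsilon$. Thus
$$\bar s'+a\bar s=\ell+\zeta'+a\zeta,\qquad \ell\doteq a(1-b)\tau+a\log\frac{c_B}{br_\star}+1-b.$$
The affine function $\ell$ does not depend on $m$. Define $\hat q$ by the first equality in (7), so that
$$c_A(\bar q-\hat q)=t^{-h}(\ell+\varepsilon),\qquad -c_A\hat q'=t^{-h}(\ell'-h\ell+\varepsilon).$$
Every claim except the bound on $\rho$ now holds, whatever $m$ is.

Let $\gamma\doteq1/(c_A\bar q(1-k\bar q))$. Between $\hat q$ and $\bar q$ we have $\mathrm d\Lambda/\mathrm dp=-c_A\gamma+\varepsilon$. Hence $\bar r=r_\star+\gamma t^{-h}(\ell+\varepsilon)$ and $\bar r'=\gamma t^{-h}(\ell'-h\ell+\varepsilon)$. It follows that
$$\rho=t^{-h}\big[br_\star m-\gamma(\ell'+(b-h)\ell)+\varepsilon\big].$$
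Choose $m\doteq\gamma(\ell'+(b-h)\ell)/(br_\star)$. □

**The Energy Identity and Global Convergence.** Write $\tilde s\doteq s-\bar s\mathbf 1$ and $\tilde r\doteq r-\bar r\mathbf 1$, and define
$$P\doteq c_Bt^{1-b}K(\hat y,\tilde s),\qquad Q\doteq c_At^hK(\hat q,\tilde r),\qquad E\doteq P+Q+t^{-h}.$$
The term $t^{-h}$ is included to absorb the residual. We also put $P_0\doteq c_Bt^{1-b}K_0(\hat y,\tilde s)$. The gradients $\nabla P$ and $\nabla Q$ are taken in $\tilde s$ and $\tilde r$, respectively. Subtracting (7) from (6) and using Proposition 1(a) gives the exact equations
$$\begin{aligned}\tilde s_i'+a\tilde s_i&=c_At^h(\hat q-q_i)=(\nabla Q)_i,\\ \tilde r_i'+b\tilde r_i&=c_Bt^{1-b}(y_i-\hat y)+\rho=-(\nabla P)_i+\rho.\end{aligned} \tag{9}$$

**Lemma 2.** *Every trajectory satisfies*
$$E'=(1-b)P_0+hQ-ht^{-h}-a\,\tilde s^\top\nabla P-b\,\tilde r^\top\nabla Q+\varepsilon E. \tag{10}$$
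*Moreover, each of $t^{-h}E$, $\|\tilde r\|$, $y_i$ and $q_i-\bar q$, for $1\le i\le k$, is $\varepsilon$.*

*Proof.* We use the chain rule, the identity $p\,\partial_pK=K-K_0$, Equation 8, and the bound $K_0=O(K)$ from Proposition 1(b). They give
$$\begin{aligned}P'&=(1-b)P+(b-1+\varepsilon)(P-P_0)+\nabla P^\top\tilde s'=(1-b)P_0+\varepsilon P+\nabla P^\top\tilde s',\\ Q'&=hQ+\varepsilon Q+\nabla Q^\top\tilde r'.\end{aligned}$$
Substitute (9) and add. The two terms $\pm\nabla P^\top\nabla Q$ cancel. Proposition 1(a) gives $\|\nabla Q\|=O(t^{h/2}\sqrt E)$. Since $E\ge t^{-h}$, the residual contributes $\rho\mathbf 1^\top\nabla Q=\varepsilon t^{-h/2}\sqrt E=\varepsilon E$. This proves (10).

By Proposition 1(b) and (d), we have $P_0\le(1+\varepsilon)P$, $\tilde s^\top\nabla P\ge P$ and $\tilde r^\top\nabla Q\ge Q$. Therefore
$$E'\le(1-a-b)(P+Q)+\varepsilon E\le(\kappa+\varepsilon)E,\qquad\kappa\doteq\max\{1-a-b,0\}.$$
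Equation 5 gives $E=O(t^\kappa)$. Since $\kappa<\min\{h,1-b\}$, both $t^{-h}E$ and $t^{b-1}E$ are $\varepsilon$. Hence so are $K(\hat q,\tilde r)$ and $K(\hat y,\tilde s)$. Proposition 1(a) and (c) now give $y_i-\hat y=\varepsilon$, $q_i-\hat q=\varepsilon$ and $\|\tilde r\|=\varepsilon$. Finally, $\hat y$ and $\hat q-\bar q$ are $\varepsilon$ by Lemma 1. □

**Stability.** We next sharpen the decay obtained from (10).

**Lemma 3.** *If $5a+2b\ge3$, then every trajectory satisfies*
$$c_A(\bar q-q_i)=a(1-b)\,t^{-h}\log t+O(t^{-h})\qquad(1\le i\le k). \tag{11}$$

*Proof.* Proposition 1(c), Lemma 1 and $t^{-h}E=\varepsilon$ give
$$\|\tilde s\|=O(\sqrt E+E),\qquad \|\tilde r\|+|\rho|=O(t^{-h/2}\sqrt E). \tag{12}$$
The product of these bounds is $O(t^{-h/2}+t^{-h/2}\sqrt E)\,E=\varepsilon E$. Consequently
$$\widehat E\doteq E+(b-h)\,\tilde s^\top\tilde r=(1+\varepsilon)E,$$
and (9) gives
$$(\tilde s^\top\tilde r)'=\tilde r^\top\nabla Q-\tilde s^\top\nabla P+\varepsilon E.$$
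By Lemma 2 and Proposition 1(b) and (d), we have $P_0=\varepsilon P$ and $\tilde r^\top\nabla Q=(2+\varepsilon)Q$. Equation 10 therefore yields
$$\begin{aligned}\widehat E'&=-h(Q+t^{-h})-(2a+b-1)\,\tilde s^\top\nabla P+\varepsilon E\\&\le-h\big(Q+t^{-h}+\tfrac12\tilde s^\top\nabla P\big)+\varepsilon E.\end{aligned} \tag{13}$$
The last step uses $2a+b-1\ge h/2$, which is the hypothesis. We apply (13) twice.

1. Since $\tilde s^\top\nabla P\ge P$, we have $\widehat E'\le(-h/2+\varepsilon)\widehat E$. Thus $E=O(t^{-h/2})$ by (5), and $\|\tilde s\|=\varepsilon$ by (12).
2. Proposition 1(d) now gives $\tilde s^\top\nabla P=(2+\varepsilon)P$. Thus $\widehat E'\le(-h+\varepsilon)\widehat E$, and $E=O(t^{-h})$.

By Proposition 1(a), $q_i-\hat q=O(t^{-h/2}\sqrt E)=O(t^{-h})$. Combining this with (7) proves (11). □

**A Fixed Best Response Confines the State.** The next lemma holds for all $a,b\in(0,1)$.

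**Lemma 4.** *Suppose $A_0$ is a best response at all large times. Then for each $\mu\in(0,h/2)$, eventually*
$$|\tilde s_i|\le t^{-\mu},\qquad|\tilde r_i|\le t^{-2\mu}\qquad(1\le i\le k). \tag{14}$$

*Proof.* We regard all quantities as functions of $\tau$. By hypothesis, eventually $q_i\le\bar q$, and $X_i=e^{a\tau}s_i$ is nondecreasing.

Call $\mu\in(0,h/2)$ *admissible* if $\|\tilde r\|=O(t^{-2\mu})$. By Lemma 2, some $\mu$ is admissible. Fix any admissible $\mu$, and put
$$\delta\doteq t^{-\mu},\qquad\delta_0\doteq t^{-h/2}\le\delta.$$
These scales vary only by bounded factors on $[\tau-1,\tau+1]$. Note also that $\rho=O(\delta^2)$.

**From $\|\tilde r\|=O(\delta^2)$ to $\|\tilde s\|=O(\tau\delta)$.** To isolate the coordinate $\tilde s_i$, set $\psi_i\doteq\tilde r_i+e^{-\bar s}\sum_j\tilde r_j=O(\delta^2)$. Since $\hat y=e^{-\bar s}(1-k\hat y)$, Equation 2 gives
$$(y_i-\hat y)+e^{-\bar s}\sum_j(y_j-\hat y)=y_i-e^{-\bar s}y_0=e^{-\bar s}y_0\,(e^{-\tilde s_i}-1).$$
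We have $c_Bt^{1-b}e^{-\bar s}y_0\to br_\star$, and $e^{-\bar s}$ and its derivative are bounded. The second equation in (9) therefore gives
$$\psi_i'=(br_\star+o(1))(e^{-\tilde s_i}-1)+O(\delta^2).$$
By the mean value theorem, there are points $\tau_-\in(\tau-\delta,\tau)$ and $\tau_+\in(\tau,\tau+\delta)$ at which $\psi_i'=O(\delta)$. At these points $\tilde s_i=O(\delta)$. Since $\bar s'$ is bounded, $s_i(\tau_\pm)=\bar s(\tau)+O(\delta)$. Monotonicity of $X_i$ gives
$$e^{a(\tau_--\tau)}s_i(\tau_-)\le s_i(\tau)\le e^{a(\tau_+-\tau)}s_i(\tau_+).$$
As $\bar s=O(\tau)$, both outer terms equal $\bar s(\tau)+O(\tau\delta)$. Hence $\tilde s_i=O(\tau\delta)$.

**From $\|\tilde s\|=O(\tau\delta)$ to $\|\tilde r\|=O(\tau\delta\delta_0)$.** By the mean value theorem, there is $\xi\in(\tau,\tau+\delta_0)$ at which $\sum_i\tilde s_i'=O(\tau\delta/\delta_0)$. Since $t^{-h}=\delta_0^2$, the first equation in (9) gives
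$$\sum_i(\hat q-q_i)=O(\tau\delta\delta_0)\qquad\text{at }\xi.$$
Each summand is at least $\hat q-\bar q$, which is $O(\tau\delta_0^2)$ by (7). Hence each summand is itself $O(\tau\delta\delta_0)$. The scores $r_i=\log(q_0/q_i)$ are Lipschitz functions of the probabilities near the limiting distribution, so $\|\tilde r(\xi)\|=O(\tau\delta\delta_0)$.

It remains to move from $\xi$ back to $\tau$. Proposition 1(c) gives $y_i/\hat y=1+O(\tau\delta)$. The second equation in (9) then gives $\|\tilde r'\|=O(\tau\delta)$. Since $\xi-\tau<\delta_0$, we obtain $\|\tilde r(\tau)\|=O(\tau\delta\delta_0)$.

**Iteration.** We have shown that $\|\tilde r\|=O(t^{-\mu-h/2}\log t)$. Thus every positive exponent below $\mu/2+h/4$ is admissible. The supremum $\mu_\star\le h/2$ of the admissible exponents satisfies $\mu_\star\ge\mu_\star/2+h/4$, so $\mu_\star=h/2$.

Given $\mu<h/2$, apply the first step with a larger admissible exponent. The extra power of $t$ absorbs the constants and the factor $\tau$, which gives (14). □

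**Volume and the Threshold.** We use Liouville's theorem: the flow of a smooth, bounded, time-dependent vector field with zero divergence preserves Lebesgue measure.

*Proof of Theorem 1.* Lemma 2 gives convergence for every initialization. We treat the two ranges of exponents in turn.

1. **$5a+2b\ge3$.** By (11), the advantage of $A_0$ over every alternative is eventually positive. This proves (i).

2. **$5a+2b<3$.** An alternative $A_i$ cannot remain best. If it did, $X_i$ would be bounded above, whereas $X_i=t^a\log(y_0/y_i)\to\infty$. It remains to exclude $A_0$ for almost every initialization.

   The hypothesis says $a+b<3h/2$, so we can fix $\mu\in(0,h/2)$ with $a+b<3\mu$. For large integers $n$, let $S_n\subset\mathbb R^{2k}$ be the set of initial states $(X(1),H(1))$ whose trajectory satisfies (14) at $t=n$. At that time, (14) describes a box in $(X,H)$ with $k$ sides of length $2n^{a-\mu}$ and $k$ sides of length $2n^{b-2\mu}$. Its center does not depend on the initialization.

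   In (1), the velocity of $X$ depends only on $(t,H)$, and that of $H$ only on $(t,X)$. The divergence is therefore zero, and Liouville's theorem gives
   $$\operatorname{Leb}(S_n)=4^k\,n^{k(a+b-3\mu)}\longrightarrow0.$$
   Thus $\bigcap_{n\ge N}S_n$ is null for every large $N$. By Lemma 4, every initial state for which $A_0$ remains best belongs to the countable union of these null sets.

   Finally, the map from initial utilities to $(X(1),H(1))$ is linear and onto, so the preimage of a null set is null. This proves (ii). □
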